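# Optimal Timelines under Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal aggregation merges consecutive timesteps of network event data so as to maximize the likelihood of the observed events. It takes polynomial time when influence lasts for one step, and also when influence never fades. We ask what happens between these extremes. For independent cascades with a fixed, efficiently computable, non-increasing memory kernel, and assuming the Exponential Time Hypothesis, the maximum likelihood can be approximated within a constant factor in polynomial time if and only if the kernel is eventually constant. For exponential decay and $n$ events, the best running time is $n^{\Theta(\log n)}$ under the same hypothesis. Power-law decay is NP-hard. So is preferential attachment with any positive rate of exponential degree decay, when the probability of a spontaneous edge is part of the input. Nevertheless, the log-likelihood improvement of cascades admits a single polynomial-time approximation scheme for all non-increasing kernels and all networks.**

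***Index Terms*—Temporal networks, Network clock, Fading memory, Approximation schemes**

## I. Introduction

A model of network events usually counts time in steps, and its fit depends on where the steps begin. DiTursi, Kaminski and Bogdanov [1] therefore optimize the timeline itself. They show that splitting timesteps is NP-hard, and give polynomial dynamic programs for merging them, one for short memory and one for long memory. They also place process models on a continuum between these extremes, and their growth model has a decay rate that moves along it. *Does aggregation remain tractable in the interior of this continuum?*

At either extreme, the score of a timestep depends only on that step and its predecessor. When influence fades gradually, every boundary ages all pairs of events that straddle it, so distant boundaries interact. We show that this interaction changes the complexity of the problem.

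Our contributions are the following.

• **Classification:** Under the Exponential Time Hypothesis (ETH), the efficiently computable cascade kernels that allow polynomial-time aggregation, up to a constant factor in likelihood, are exactly the eventually constant ones. We find the order of the optimal exponent for sliding windows and for exponential and stretched exponential decay. Power laws are NP-hard. The lower bounds hold on forests of stars and allow a factor $\exp(n^{1-\delta})$.

• **Network growth:** With exponentially decayed degrees and the spontaneous probability in the input, aggregation for the growth model of [1] is NP-hard at every positive decay rate. At rate zero it is polynomial [1].

• **Approximability:** For cascades with any non-increasing kernel, a $1-\varepsilon$ fraction of the optimal log-likelihood improvement can be found with polynomially many real operations for each fixed $\varepsilon$. The polynomial does not depend on the kernel, the probabilities or the degrees.

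## II. Preliminaries: Process Models with Memory

There are $n$ events with timestamps $\tau(\cdot)\in\{1,\dots,T\}$. Every timestamp is used, so $T\le n$. A *timeline* $\Delta$ is a set of cuts between consecutive timestamps. The intervals between cuts are its *steps*, and $\kappa(t)$ is the number of cuts before time $t$. For an event $v$ we write $\kappa(v)=\kappa(\tau(v))$. The *age* of $u$ at $v$ is $\kappa(v)-\kappa(u)$.

The log-likelihood $LL(\Delta)$ is the sum of the event scores $\ln\mathcal L$. We score observed events only, following [1]. The additional factors for non-activations used in [2] are not included.

**Diffusion.** A *kernel* is a non-increasing function $w:\{1,2,\dots\}\to[0,1]$ with $w(1)=1$. We set $w(0)=0$. Let $\Gamma(v)$ be the set of neighbors activated before $v$. For $p_e,p_n\in(0,1)$,

$$\mathcal L(v)=1-(1-p_e)\prod_{u\in\Gamma(v)}\bigl(1-p_n\,w(\kappa(v)-\kappa(u))\bigr).\tag{1}$$

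The kernel $(1,0,0,\dots)$ gives the independent cascade model, and $w\equiv1$ gives long memory. Except in Theorem 4, the probabilities are fixed rationals, and $w$ is a fixed kernel whose value $w(a)$ can be computed to $j$ bits in time polynomial in $a$ and $j$.

**Growth.** Events are edges. At step $t$, each edge $e$ with $\kappa(e)<t$ adds $\exp(-\lambda(t-\kappa(e)))$ to the effective degree $d$ of its endpoints. Writing $d(V)$ for the sum of all effective degrees, the model of [1] is

$$\mathcal L(v_1v_2)=p_n\left(\frac{d(v_1)\,d(v_2)}{d(V)^2}\right)^{\alpha}.\tag{2}$$

If an endpoint has effective degree zero, the edge is *spontaneous* and has likelihood $p_e$. The exponential form of the decay and this convention are our way of completing the description in [1].

We use one known consequence of ETH: for some $\sigma>0$, 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{\sigma N})$ [3].

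## III. Problem Formulation and Analysis

### A. Optimal aggregation

**Definition 1.** *Optimal Aggregation (OA)* asks for a timeline $\Delta_\star$ maximizing $LL$. The *loss* of $\Delta$ is $LL(\Delta_\star)-LL(\Delta)$. Its *improvement* [2] is $LL(\Delta)-n\ln p_e$, and OPT denotes the largest improvement.

Both reductions divide time into $W$ *windows*. Window $i$ consists of the times $(i,0),\dots,(i,D)$, where $(i,D)=(i+1,0)$. A timeline is *regular* if it cuts every window exactly once. In that case, let $x_i\in\{1,\dots,D\}$ be the first position after the cut in window $i$, and put $y_{ia}=[x_i\le a]$. Then

$$\kappa(i,a)=i-1+y_{ia}.$$

Since $[x_i=a]=y_{ia}-y_{i,a-1}$, every integer function of $(x_i,x_j)$ is an integer combination of $1$, $y_{ia}$, $y_{jb}$ and $y_{ia}y_{jb}$ with $0<a,b<D$.

A *gadget* is a small group of events on new vertices. We also add one isolated event at every time.

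**Lemma 1.** Let $\Psi$ be a multilinear integer polynomial of degree at most two in $Y$ binary variables. Assume the following.

- Each variable has two gadgets whose scores depend on it alone, with slopes of opposite signs.
- Each term $yy'$ of $\Psi$ has a gadget whose score depends only on $y,y'$, and whose $yy'$ coefficient has the sign of that term.

Let $C\ge1$ bound the magnitudes of all nonconstant gadget coefficients, and of the reciprocals of these slopes and $yy'$ coefficients. Put $Z=16CY^2$. Then a collection of gadgets, constructible in time polynomial in $C$, $Y$ and the coefficient magnitudes of $\Psi$, has total score $\mathrm{const}+Z\Psi\pm Z/8$.

*Proof.* Take enough copies of each quadratic gadget to match its coefficient in $Z\Psi$ within $C$. Then correct each linear coefficient within $C$, using the one-variable gadget of the required sign. There are at most $Y^2$ monomials, so the error is at most $Z/16$. Computing the coefficients to inverse polynomial accuracy adds at most another $Z/16$. ∎

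### B. Diffusion

The following reduction needs only one age at which the kernel drops.

**Theorem 1.** Fix $\delta\in(0,1)$. Given an $N$-vertex graph and $m\ge2$ with $\gamma=w(m)-w(m+1)>0$, one can construct an OA instance on a forest of stars in time

$$\bigl(m\,2^{N/m}/\gamma\bigr)^{O(1)},$$

where the exponent is independent of $m$. If the graph is 3-colorable, every timeline of loss at most $n^{1-\delta}$ yields a proper 3-coloring.

*Proof.* **Gadgets.** Put $h(a)=-\ln(1-p_nw(a))$ and $F(s)=\ln(1-(1-p_e)e^{-s})$. An event whose earlier neighbors have ages $a_1,a_2,\dots$ scores $F(\sum_l h(a_l))$. We have $F<0$, $F'>0$, $F''<0$ and $h(m)-h(m+1)\ge p_n\gamma$.

Each gadget is a star whose leaves precede its center, so the leaves have constant scores. Write $y=y_{ia}$ and $y'=y_{jb}$. On regular timelines the centers score as follows.

| Gadget | Leaves | Center | Score |
|---|---|---|---|
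| G1 | $(i,0)$ | $(i,a)$ | $F(h(y))$ |
| G2 | $(i,a)$ | $(i,D)$ | $F(h(1-y))$ |
| G3, $j=i+1$ | $(i,a)$ | $(j,b)$ | $F(h(1+y'-y))$ |
| G4, $j=i+m$ | $(i,a)$, $(j,b)$ | $(j,D)$ | $F(h(m+1-y)+h(1-y'))$ |
| G5, $j=i+m+1$ | $(i,a)$, and $c$ leaves at $(j,0)$ | $(j,b)$ | $F(h(m+1+y'-y)+c\,h(y'))$ |

Let $\xi_0=F(h(1))-F(0)$, a positive constant, and let $\xi=F(h(m))-F(h(m+1))=\Omega(\gamma)$. G1 and G2 have slopes $\xi_0$ and $-\xi_0$. The $yy'$ coefficient of G3 is $2F(h(1))-F(0)-F(h(2))\ge\xi_0$. That of G4 is

$$\xi-\bigl[F(h(m)+h(1))-F(h(m+1)+h(1))\bigr].$$

This is positive and $\Omega(\gamma)$, because $-F''$ has a positive minimum on $[0,2h(1)]$. The coefficient of G5 is

$$\bigl[F(h(m+1)+c\,h(1))-F(h(m+2)+c\,h(1))\bigr]-\xi\ \le\ -F(c\,h(1))-\xi,$$

which is at most $-\xi/2$ for a suitable $c=O(\log(2/\gamma))$. Thus positive products are available at window distances $1$ and $m$, and negative products at distance $m+1$.

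**A grid of constraints.** Let $k=\lfloor m/2\rfloor$. After padding with isolated vertices, split the vertices into parts $V_1,\dots,V_k$ of size $\lceil N/k\rceil$. Cell $(s,t)$ of a $k\times k$ grid takes one of $D=9^{\lceil N/k\rceil}$ values, each a pair of colorings of $V_s$ and $V_t$. We impose three kinds of constraint.

- A cell's pair is proper on the edges between $V_s$ and $V_t$. If $s=t$, its two colorings are also equal.
- Horizontal neighbors agree on the first coloring.
- Vertical neighbors agree on the second coloring.

Solutions correspond to proper 3-colorings.

Arrange $W=2km$ windows, row by row, in rows of length $m$. Give each cell the corresponding $2\times2$ square of windows. For horizontal neighbors, if $i$ is the upper right window of the left cell, then $i+1$ and $i+m+1$ belong to the right cell. For vertical neighbors, if $i$ is the lower left window of the upper cell, then $i+m$ and $i+m+1$ belong to the lower cell.

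Expand minus the number of violated constraints as a polynomial $\Psi_0$ in the $y$ variables. A one-cell constraint uses any window of its cell. For a two-cell constraint, place its positive products on the above pair at distance $1$ or $m$, and its negative products on the pair at distance $m+1$. Let $E$ be one more than the sum of the magnitudes of all coefficients of $\Psi_0$. Define

$$\Psi=\Psi_0-E\sum_{i,j}\sum_a(y_{ia}+y_{ja}-2y_{ia}y_{ja}),$$

where $i,j$ range over adjacent windows of a common cell. The new products are positive and occur at distance $1$ or $m$.

If the four values $x_i$ agree in each cell and solve the constraints, then $\Psi=0$. Otherwise $\Psi\le-1$. Apply Lemma 1, obtaining $n_1$ stars. For a colorable graph, every regular timeline that does not encode a coloring has loss greater than one.

**Forcing regularity.** The score of a star varies by at most $\ln(1/p_e)$. For every run of $m$ consecutive windows, add $n_2$ single edges joining its first and last times. For every window, add $n_3$ such edges. Choose

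$$n_2\,\xi>n_1\ln(1/p_e)+1,\qquad n_3\,\xi_0>(n_1+Wn_2)\ln(1/p_e)+1.$$

A regular timeline maximizes the score of every one-window edge. A timeline leaving a window uncut loses $n_3\xi_0$ on these edges, which exceeds all possible gains by more than one.

If every window is cut, each run edge has age at least $m$. If some window is cut twice, a run containing it loses at least $n_2\xi$, and no added edge gains. So every irregular timeline has loss greater than one.

**Amplification.** The instance has $n'=\mathrm{poly}(m,D,1/\gamma)$ events. Take $R=\lceil n'^{1/\delta}\rceil$ disjoint copies with the same timestamps. All losses are multiplied by $R$, and $R\ge(Rn')^{1-\delta}$. Finally, $D=2^{O(1+N/m)}$. ∎

**Corollary 1.** Fix $\delta\in(0,1)$, and consider finding a timeline of loss at most $n^{1-\delta}$.

1. Under ETH, there is $c_0>0$ such that time $O(n^{c_0m})$ is impossible whenever $m\ge2$ and $w(m)>w(m+1)$. In particular, polynomial time is impossible unless $w$ is eventually constant.
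2. Under ETH, time $n^{o((\log n)^{1/\beta})}$ is impossible for $w(a)=\exp(-\lambda(a^\beta-1))$, where $\lambda,\beta>0$.
3. The task is NP-hard for $w(a)=a^{-\beta}$, where $\beta>0$.

*Proof.* For (1), fix $m$. Such an algorithm would decide 3-colorability in time $2^{O(c_0N)}\mathrm{poly}(N)$, contradicting ETH for small $c_0$.

For (2), we have $\ln(1/\gamma)=O(m^\beta)$. Taking $m=\lceil N^{1/(1+\beta)}\rceil$ gives $\log n=O(N^{\beta/(1+\beta)})$, so the running time would be $2^{o(N)}$.

For (3), take $m=N$. Then $1/\gamma=O(N^{\beta+1})$, and the reduction is polynomial. ∎

### C. Network growth

Model (2) is harder than a cascade with the same exponential decay. When a cut removes a recent edge from a vertex's history, a much older edge can determine the logarithm of its degree. Distant cuts then interact with constant strength.

**Theorem 2.** Fix rational $\lambda,\alpha>0$, $p_n\in(0,1)$ and $\delta\in(0,1)$. For model (2), with $p_e$ part of the input, finding a timeline of loss at most $n^{1-\delta}$ is NP-hard.

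*Proof.* We reduce from unweighted Max-Cut on $N$ vertices, which is NP-hard [4]. Put $b=e^\lambda$. Use $W=2N$ windows with $D=2$, and write $y_i=y_{i1}$. Append a final time $t_\infty$, and regard the gap before it as window $W+1$. Let $t_j=(j+1,0)$ for $0\le j\le W$.

A *probe* is an edge $v_1v_2$ created at a time $t$, together with a list of earlier *source times*. At each source time, both $v_1$ and $v_2$ receive an edge to a new vertex. These pendant edges are always spontaneous. A non-spontaneous probe scores

$$\ln p_n+2\alpha\Bigl(\ln\sum_{s}b^{\kappa(s)}-\ln\Bigl(2\sum_e b^{\kappa(e)}\Bigr)\Bigr),$$

where $s$ ranges over its source times in earlier steps, and $e$ over all edges in earlier steps.

Suppose the construction has $n_0$ edges. We add $Z_0=\lceil2\alpha n_0^2\rceil$ further isolated edges at every $t_j$. Put $S_t=\sum_{0\le j<t}b^j$. On a regular timeline, the sum over $e$ for a probe in step $t$ lies between $Z_0S_t$ and $Z_0S_t(1+n_0/Z_0)$. Replacing it by $Z_0S_t$ changes the total score by at most one. After this replacement, and apart from additive constants and the factor $2\alpha$, we have three gadgets.

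| Sources | Probe time | Score |
|---|---|---|
| $(i,1)$ | $t_\infty$ | $\lambda y_i$ |
| $(i,0)$, $(i,1)$ | $(i,2)$ | $-y_i\ln2$ |
| $(i,1)$, $(j,0)$, with $j\ge i+2$ | $(j,1)$ | $\ln(b^{i-1+y_i}+y_jb^{j-1})-\ln S_{j-1+y_j}$ |

The last has $y_iy_j$ coefficient

$$\ln\frac{b+b^{j-i}}{1+b^{j-i}}-\ln b\ \le\ \ln\frac{b+1}{2b}<0.$$

All coefficients are $O(N)$. Represent vertex $s$ by window $2s$, and apply Lemma 1 to the cut size $\sum_{\{s,s'\}}(y_{2s}+y_{2s'}-2y_{2s}y_{2s'})$, summed over the edges of the graph. This gives $n_1=\mathrm{poly}(N)$ probes. A regular timeline encoding a non-maximum cut loses more than one against a regular timeline encoding a maximum cut.

For each window, add a probe at its last time with a source at its first time. Add also $n_2$ probes at $t_\infty$ with source $t_0$. Call a timeline *covering* if it cuts every window. No probe is spontaneous in a covering timeline, while some probe is spontaneous in every other timeline.

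An irregular covering timeline has $\kappa(t_j)\ge j$ for all $j$, and $\kappa(t_W)\ge W+1$. At $t_\infty$, its sum over $e$ is therefore at least

$$Z_0\bigl(S_{W+1}+(b-1)b^W\bigr)\ \ge\ Z_0S_{W+1}\bigl(1+(b-1)^2/b\bigr).$$

Against any regular timeline, it loses $\Omega(n_2)-1$ on the last $n_2$ probes.

In an instance with $n$ edges, every non-spontaneous likelihood lies between $\pi=p_n(2nb^T)^{-2\alpha}$ and $1$. Thus each of the other $n_1+W+1$ probes gains only $O(N+\log n_2)$. A polynomial choice of $n_2$ makes the net loss greater than one.

Take $R$ copies as in Theorem 1. Every non-spontaneous probe likelihood is multiplied by $R^{-2\alpha}$, so score differences among covering timelines are multiplied by $R$. Finally, choose a rational $p_e<(\pi/e)^n$ with polynomially many bits, using the final value of $n$. Every non-covering timeline now has loss greater than $n$. Hence any timeline of loss at most $n^{1-\delta}$ encodes a maximum cut. ∎

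## IV. Solutions

This section concerns model (1). We count arithmetic, comparisons, logarithms and exponentials on reals as unit operations.

### A. Bounded and rapidly fading memory

**Theorem 3.** If $w$ is constant on ages greater than $m\ge1$, then OA can be solved with $n^{m+O(1)}$ operations. If instead $n^2w(m+1)\le p_e/2$, the same bound suffices for loss at most one. In both cases, loss at most one is also achievable with $n^{m+O(1)}$ bit operations.

*Proof.* In the first case, the score of a step is determined by its right endpoint and the preceding $m+1$ boundaries, counting time zero as a boundary. An optimal timeline is a longest path in the acyclic graph whose states are these lists of boundaries.

In the second case, replace $w(a)$ by zero for $a>m$. Each likelihood decreases by at most $n\,w(m+1)$ and stays at least $p_e$. Thus every $LL(\Delta)$ decreases by between $0$ and $1/2$. In either case, computing event scores within $1/(4n)$ adds at most $1/2$ to the loss. ∎

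For the kernels in Corollary 1(2), we can take $m=O((\log n)^{1/\beta})$. Together with Corollary 1, this proves the dichotomy and the tight exponents announced in Section I.

### B. An approximation scheme for all kernels

**Theorem 4.** Let the network, the events, $p_e$, $p_n$ and $w(1),\dots,w(T)$ be part of the input. For every $\varepsilon\in(0,1/2)$, a deterministic algorithm finds a timeline with improvement at least $(1-\varepsilon)\mathrm{OPT}$ using $n^{(1/\varepsilon)^{O(1/\varepsilon)}}$ operations.

We express the improvement as a covered mass, and then organize the timeline as a tree. A direct dynamic program on this tree would remember a logarithmic number of timestamps. The main step compresses this memory to $O(\log n)$ bits for fixed $\varepsilon$.

Throughout, $q=\lceil16/\varepsilon\rceil$, $T\ge2$, and $w(a)=0$ for $a>T$.

**1) Demands.** A *demand* is an event $v$ together with lifetimes $\ell_u\in\{0,1,\dots,\infty\}$ for $u\in\Gamma(v)$. For each $v$ and integer $k\ge1$, distribute mass $(1-p_e)^k/k$ over the demands of $v$, choosing lifetimes independently with

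$$\Pr[\ell_u<a]=(1-p_nw(a))^k\qquad(a\ge1).$$

A demand is *explained* if some $u$ has age between $1$ and $\ell_u$. Discard the demands that have no positive lifetime. Let $M(t)$ be the remaining mass of the events up to time $t$, and let $M=M(T)$. If $M=0$, every timeline is optimal, so assume $M>0$.

**Lemma 2.** For any assignment of ages to $\Gamma(v)$, the explained mass of $v$ is $\ln(\mathcal L(v)/p_e)$. Moreover, $M\le\Lambda\cdot\mathrm{OPT}$, where $\Lambda=2(\lceil\log_2T\rceil+1)$.

*Proof.* Before discarding, the total mass of $v$ is $-\ln p_e$. Its unexplained mass is $\sum_k(1-\mathcal L(v))^k/k=-\ln\mathcal L(v)$. This proves the first claim.

Choose $j$ uniformly from $\{0,\dots,\lceil\log_2T\rceil\}$, and cut with period $2^j$ and a uniform offset. For a given demand, fix $u$ with $\ell_u\ge1$. When $j=\lceil\log_2(\tau(v)-\tau(u))\rceil$, its age is one with probability at least $1/2$. Thus the expected explained mass is at least $M/\Lambda$. ∎

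**2) Trees.** Put $\rho=4q^2$ and $B=\rho^q$. For $t\in\{1,\dots,q\}$, define

$$s_0=1,\qquad s_j=\rho^{\,t+(j-1)q}\quad(j\ge1).$$

Let $H$ be least with $s_{H-1}>qT$. Then $2\le H\le3+\log_2T$.

We now allow empty steps, so that $\kappa$ is any non-decreasing map into $\{0,\dots,s_H-1\}$. Deleting empty steps keeps positive ages positive and increases none of them. Such a map therefore explains mass at most OPT.

The preimages of aligned ranges of $s_j$ values are the *blocks* of height $j$ and depth $H-j$. They form a tree of time intervals, with root $(0,T]$, at most $B$ children per block, and the steps as leaves.

Suppose $u$ and $v$ first separate into children number $i<i'$, of height $j$. Their *tree age* is $(i'-i+1)s_j-1$. It is at least their age and exceeds it by at most $2(s_j-1)$.

**Lemma 3.** For some $t$, some tree explains mass at least $(1-3/q)\mathrm{OPT}$ when tree ages replace ages.

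*Proof.* Start with an optimal timeline. Delete every $q$-th cut with a uniform offset, choose $t$ uniformly, and shift $\kappa$ by a uniform element of $\{0,\dots,s_{H-1}-1\}$.

Fix an explained demand and a witness of original age $a$. Its new age is at most $a-\lfloor a/q\rfloor$, and is zero with probability at most $1/q$.

The interval $(a/(4q),aq]$ contains exactly one integer power of $\rho$. So with probability at least $1-1/q$ it contains no $s_j$ with $j\ge1$. Let $j$ be largest with $s_j\le aq$. Then $j\le H-2$, and the shift puts the two events in different blocks of height $j+1$ with probability at most $a/s_{j+1}<1/q$.

Suppose none of these three failures occurs. If $j=0$, the tree age equals the new age. Otherwise $a\ge4q$, and the tree age is at most $a-\lfloor a/q\rfloor+a/(2q)\le a$. The demand stays explained in both cases, and averaging proves the lemma. ∎

**3) Contexts.** Let $\mathcal A_d$ be the set of possible tree ages of pairs that first separate at depth $d$. It has fewer than $B$ elements. A *context* is a map $K:\bigcup_d\mathcal A_d\to\{0,\dots,T\}$. The entry $K(A)=x$ asserts that earlier events after time $x$ have age at most $A$ throughout the current block. The *trivial* context is identically $T$. We write $\wedge$ for pointwise minimum.

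Let $U$ be child number $i'$ of its parent, at height $j$. For each $i<i'$, the context $\mathrm{New}(U)$ maps $(i'-i+1)s_j-1$ to the left endpoint of child $i$. Its other entries are $T$. A labeling of blocks by contexts is *valid* if the root is trivial and

$$K(U)\ge K(\mathrm{parent})\wedge\mathrm{New}(U).\tag{3}$$

It is *exact* if equality always holds.

A demand is *$(K,r)$-covered* if there are $u$ and $A$ with $K(A)<\tau(u)\le r$ and $\ell_u\ge A$. For a time interval $J=(r,r']$, called a *frame*, let $f_J(K)$ be the mass of $(K,r)$-covered demands of events in $J$. Lemma 2 computes it: give each $u$ with $\tau(u)\le r$ the least age $A$ such that $K(A)<\tau(u)$, and give age zero to all remaining neighbors.

The *value* of a labeling is $\sum_S f_S(K(S))$, summed over the leaves. A valid labeling counts only explained demands. The exact labeling counts every demand explained by tree ages.

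We encode contexts by the mass they cover. Fix a frame $J=(r,r']$, an ordered set of at most $k$ ages, and $\theta>0$. A *code* assigns to each of these ages either $\bot$ or an integer $c\ge0$. To decode it, start from the trivial context and process the ages in order. For $\bot$, do nothing. Otherwise, set the entry to the largest $x\le r$ that raises $f_J$ by at least $c\theta$. Codes for which no such $x$ exists are ignored.

**Lemma 4.** Suppose $R$ is trivial outside these ages. Some code with integer sum at most $f_J(R)/\theta$ decodes to a context $\tilde R\ge R$ with

$$f_J(R)-f_J(\tilde R)\le k\theta.$$

Furthermore, $\tilde R(A)\le r$ if $R(A)\le r$, and $\tilde R(A)=T$ otherwise.

*Proof.* If $R(A)>r$, this entry covers nothing, and we use $\bot$. Otherwise, let $z$ be the gain from inserting $R(A)$ into the context decoded so far, and use $c=\lfloor z/\theta\rfloor$. The decoded entry lies in $[R(A),r]$ and gains at least $c\theta$. So it leaves uncovered less than $\theta$ of the mass covered by the original entry. Sum over the ages. The gains themselves sum to $f_J(\tilde R)\le f_J(R)$. ∎

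**4) A polynomial family of contexts.** Rounding the whole context at every depth would accumulate too much error. We round large groups of entries rarely and small groups precisely.

For $1\le d\le H$, let $\nu(d)$ be the largest power of two dividing $d$. Set

$$\mathcal A(d)=\bigcup_{d-\nu(d)<e\le d}\mathcal A_e,\qquad k_d=B\nu(d),\qquad \varepsilon_d=\frac{\nu(d)^2}{qH^2}.$$

At most $H/\nu$ depths have $\nu(d)=\nu$, so $\sum_d\varepsilon_d\le2/q$. The *chain* of $d$ consists of the positive numbers obtained from $d$, including $d$ itself, by repeatedly applying $e\mapsto e-\nu(e)$. Its members have distinct values of $\nu$.

Put $\eta=1/(qH\Lambda)$ and $g_0=\eta M/T$. A *scale* is a number $2^ig_0\le M$ with $i\ge0$. For a scale $g$, time $t$ is a *$g$-landmark* if $(M(t-1),M(t)]$ contains a multiple of $g$. An interval without $g$-landmarks has mass less than $g$. A landmark remains a landmark at every smaller scale.

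A frame is *near* an interval with right endpoint $z$ if, for some scale $g$, both its endpoints are $g$-landmarks $t$ with $|M(t)-M(z)|\le g/\eta$. Each scale supplies $O(1/\eta)$ such landmarks, so there are $(q\log T)^{O(1)}$ near frames.

A *piece* for depth $e$ in frame $J$ is the decoding of a code on $\mathcal A(e)$ with integer sum at most $2k_e/\varepsilon_e$. Here $\theta=\varepsilon_eg/k_e$ for some scale $g$. The trivial context also counts as a piece. Apply Lemma 4 with the largest scale $g\le\max(f_J(R),g_0)$. It *rounds* any $R$ that is trivial outside $\mathcal A(e)$ to a piece satisfying

$$f_J(R)-f_J(\tilde R)\le\varepsilon_e\bigl(f_J(R)+g_0\bigr).\tag{4}$$

Let $\mathcal K(U,d)$ consist of the contexts

$$\bigwedge_{e\in\mathrm{chain}(d)}(P_e\wedge Q_e).$$

Here $P_e$ and $Q_e$ are pieces for depth $e$, each $P_e$ has a frame near $U$, and all the $Q_e$ share one arbitrary frame. At depth zero the family contains only the trivial context.

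**Lemma 5.** The family $\mathcal K(U,d)$ can be enumerated with $n^{O(B\log q)}$ operations.

*Proof.* There are at most $(17/\varepsilon_e)^{k_e}$ codes for one piece. The logarithm of the number of code combinations is therefore at most

$$2B\sum_{\nu=2^i\le H}\nu\ln\frac{17qH^2}{\nu^2}=O(BH\log q).$$

The shared frame has at most $T^2$ choices. The other frames and the scales have $(q\log T)^{O(\log H)}=T^{O(\log q)}$ choices in total. ∎

**Lemma 6.** Every tree has a valid labeling with $K(U)\in\mathcal K(U,d)$ for each nonempty block $U$ of depth $d$, whose value is at least that of the exact labeling minus $(13/q)\mathrm{OPT}$.

*Proof.* Let $\mu(U)$ be the mass of $U$, and let $g(U)$ be the least scale that is at least $\eta\mu(U)$. Since $g(U)\le g_0+2\eta\mu(U)$, the nonempty blocks at any one depth satisfy

$$\sum_U g(U)\le3\eta M.\tag{5}$$

**Construction.** We work downward. Each block inherits its parent's pieces and a distinguished leaf called the *guard*. The root has neither. Abandoned blocks and their descendants receive the trivial context. For a nonempty block $U$ of depth $d\ge1$ with $g=g(U)$, do the following.

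1. If $U$ has no $g$-landmark, *write off* its events and abandon it.
2. Otherwise, let $S'$ be the leaf containing its first $g$-landmark, and let $r'$ be its last $g$-landmark. Write off the events of $U$ that lie before $S'$ or after $r'$.
3. Let the guard $S$ be the later of $S'$ and the inherited guard. If $S$ lies to the right of $U$, abandon $U$. If the guard has changed, make every inherited $Q_e$ trivial.
4. Let $R$ be the minimum of $\mathrm{New}(U)$ and the inherited pieces with $e>d-\nu(d)$. Remove those pieces.
5. Let $r$ be the last $g$-landmark in $S$. Round $R$ in the frame $J=(r,r']$ to obtain $P_d$, and in the frame $S$ to obtain $Q_d$.

Label $U$ by the minimum of its pieces.

Scales do not increase down the tree, so the guard contains a $g$-landmark and $r$ is defined. The context $R$ is trivial outside $\mathcal A(d)$, and the resulting pieces are indexed by the chain of $d$. A frame $J$ is near every nonempty descendant of its block $U$, because $\mu(U)\le g/\eta$. All nontrivial $Q_e$ have the current guard as their frame. Thus the labels belong to the required families. They satisfy (3), since rounding and resetting only increase entries.

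Guards move only to the right, so $r$ never decreases down the tree. By Lemma 4 and induction,

$$\text{each entry of }R\text{ is at most }r\text{ or equals }T.\tag{6}$$

**Which demands are lost.** Consider a demand whose event $v$ is never written off. Let its leaf be $S_v$, with left endpoint $r_v$. In the rest of the proof, "covers" without a specified time refers to time $r_v$.

Every guard on the path to $S_v$ was chosen as $S'$ in a block containing $v$. Hence $S_v$ precedes none of these guards, and no block on the path is abandoned.

Call the demand *spoiled* at $U$ if $R$ covers it but the responsible piece does not. The responsible piece is $Q_d$ if $S_v$ is the guard, and $P_d$ otherwise.

Suppose the exact labeling counts the demand and it is never spoiled. Some $\mathrm{New}(U)$ on its path covers it. From that block onward, either some $P_e$ covers it, or $S_v$ is the guard and some $Q_e$ covers it. Indeed, once $S_v$ is the guard it remains so, and no reset occurs. If a covering piece is merged into $R$, then $R$ covers the demand, and so does the responsible new piece. Thus our labeling also counts this demand.

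**Mass lost.** By (4), the demands of the guard that are spoiled at $U$ have mass at most $\varepsilon_d(f_S(R)+g_0)$.

Any other demand spoiled at $U$ has $v\in J$ and $r_v\ge r$. Let $u,A$ witness its coverage by $R$. By (6), $R(A)\le r$, and therefore $P_d(A)\le r$. Since $P_d$ does not cover the demand, $\tau(u)\le P_d(A)\le r$. So the demand is $(R,r)$-covered but not $(P_d,r)$-covered. By (4), these demands have mass at most $\varepsilon_d(f_J(R)+g_0)$.

Let $G(U)$ be the mass in $U$ explained with the actual ages of the tree's timeline. Demands counted by $f_S(R)$ are explained. So are those counted by $f_J(R)$ whose events lie after the guard. The interval $J\cap S$ has no $g$-landmark, so it has mass less than $g$. Consequently,

$$f_S(R)+f_J(R)\le G(U)+g,$$

and the mass spoiled at $U$ is at most $\varepsilon_d(G(U)+3g)$.

At each depth, $\sum_UG(U)\le\mathrm{OPT}$. Also, $\eta M\le\mathrm{OPT}/(qH)$ by Lemma 2. Using (5), the total spoiled mass is at most

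$$(2/q)(\mathrm{OPT}+9\eta M)\le(7/q)\mathrm{OPT}.$$

Each block writes off mass at most $2g(U)$, for a total of at most $6\eta HM\le(6/q)\mathrm{OPT}$. ∎

### C. The complete algorithm

**Algorithm 1** Aggregation with compressed contexts

1. For each $t\in\{1,\dots,q\}$, perform Steps 2–4.
2. Enumerate $\mathcal K(U,d)$ for every nonempty interval $U$ and every depth $d$.
3. At depth $H$, set $\mathrm{val}(U,H,K)=f_U(K)$.
4. For $d=H-1,\dots,0$, set
$$\mathrm{val}(U,d,K)=\max_{(U_i)}\ \sum_{i:\,U_i\ne\emptyset}\ \max_{\substack{K'\in\mathcal K(U_i,d+1)\\ K'\ge K\wedge\mathrm{New}(U_i)}}\mathrm{val}(U_i,d+1,K').$$
Here $(U_i)$ ranges over the splits of $U$ into $s_{H-d}/s_{H-d-1}$ consecutive, possibly empty intervals.
5. Return the nonempty leaves of a tree with the largest root value.

*Proof of Theorem 4.* The recurrence maximizes the value over all trees and all valid labelings from the families. By Lemmas 3 and 6, this maximum is at least $(1-16/q)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. The returned timeline explains at least that mass, which is its improvement by Lemma 2.

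Each interval has at most $(T+1)^B$ splits. By Lemma 5, the total work is $n^{O(B\log q)}$, and $B=(4q^2)^q$. ∎

Table I collects the results for fixed models.

| Model | Time for loss at most 1 | Lower bound for loss $n^{1-\delta}$ |
|---|---|---|
| Cascade, last drop at age $m\ge2$ | $n^{m+O(1)}$ | no $O(n^{c_0m})$ (ETH) |
| Cascade, exponential decay | $n^{O(\log n)}$ | no $n^{o(\log n)}$ (ETH) |
| Cascade, $w(a)=e^{-\lambda(a^\beta-1)}$ | $n^{O((\log n)^{1/\beta})}$ | no $n^{o((\log n)^{1/\beta})}$ (ETH) |
| Cascade, power-law decay | – | NP-hard |
| Growth, $\lambda>0$, $p_e$ in the input | – | NP-hard |

TABLE I. Complexity of aggregation. Theorem 4 applies to all four cascade rows.

## V. Related Work

The closest works are [2], which introduced network clocks and their dynamic program, and [1], which added long memory and growth. Theorem 3 extends their dynamic programs in the direct way. Their exact algorithms concern the two extremes of memory and are consistent with our lower bounds. The hardness results in those papers concern several clocks [2] or disaggregation [1], whereas ours concern aggregation with one clock. Magner, Kaminski and Bogdanov [5] study statistical recovery of a cascade's clock. Ohsaka et al. [6] study decaying influence for seed selection on a given timeline.

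Several of our tools have earlier sources. The constraint grid in Theorem 1 follows Marx's grid tiling method [7]. Demands adapt the live-edge representation of Kempe, Kleinberg and Tardos [8]. The randomly scaled and shifted dissection in Lemma 3 follows the approach of Grandoni and Rothvoß to highway pricing [9]. The merging schedule is the logarithmic method of Bentley and Saxe [10].

In highway pricing, each customer has one interval. Here a demand can be explained by any of several intervals at different depths, and must be counted only once. Lemmas 4–6 address this difference.

## VI. Conclusion

For cascades with a fixed, efficiently computable kernel, and under ETH, constant-factor likelihood approximation is polynomial exactly when influence eventually stops changing with age. For every non-increasing kernel, a $1-\varepsilon$ fraction of the optimal log-likelihood improvement remains attainable with polynomially many real operations.

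The exponent of our scheme is too large for practical use, and improving its dependence on $\varepsilon$ is open. We also leave open the approximability of the growth model, its complexity for a fixed spontaneous probability, and the corresponding classification when non-activations are scored.

## References

[1] D. J. DiTursi, C. S. Kaminski, and P. Bogdanov, "Optimal timelines for network processes," in *ICDM*, 2019.

[2] D. J. DiTursi, G. A. Katsios, and P. Bogdanov, "Network clocks: Detecting the temporal scale of information diffusion," in *ICDM*, 2017.

[3] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.

[4] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, 1976.

[5] A. Magner, C. Kaminski, and P. Bogdanov, "Fast and accurate spreading process temporal scale estimation," *Transactions on Machine Learning Research*, 2022.

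[6] N. Ohsaka, Y. Yamaguchi, N. Kakimura, and K. Kawarabayashi, "Maximizing time-decaying influence in social networks," in *ECML PKDD*, 2016.

[7] D. Marx, "On the optimality of planar and geometric approximation schemes," in *FOCS*, 2007.

[8] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[9] F. Grandoni and T. Rothvoß, "Pricing on paths: A PTAS for the highway problem," in *SODA*, 2011.

[10] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, no. 4, 1980.
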